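# On the Existence of Weights for Sparse Recovery over Arbitrarily Coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted Basis Pursuit and Weighted Matching Pursuit were proposed as a way of working with coherent dictionaries. Their guarantees assume that good weights are supplied. This report asks whether good weights exist when they must be fixed before the signal is seen. We prove that every full spark dictionary of bounded redundancy in $\mathbb R^n$, however coherent, has weights with which Basis Pursuit exactly recovers all signals on most supports of size $c\sqrt n$. The weights depend on the dictionary alone. For every fixed redundancy above $3/2$, the order $\sqrt n$ is optimal. Under a separation condition, the same weights recover random signals of nearly linear sparsity. The greedy counterpart of the main result is false already for two atoms, even if a preconditioner is allowed.

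**Index Terms**

Sparse Representations, Coherent Dictionaries, Weighted Basis Pursuit, Weighted Matching Pursuit, *A Priori* Knowledge, Neighborly Polytopes.

**Contents**

- I. Introduction
- II. Recovery with Weights: Setting and Known Results
- III. Weights that Depend Only on the Dictionary
- IV. Exact Recovery with Weighted Basis Pursuit
- V. Limits of Weighted Algorithms
- VI. Example: A Tight Frame that Needs Weights
- VII. Conclusions

## I. Introduction

Sparse decomposition methods try to identify, inside a redundant dictionary, the few atoms that make up a signal. The standard guarantees require the atoms to be nearly orthogonal, whether the support is arbitrary [2] or random [3], [4]. Dictionaries designed for natural signals often violate this requirement.

Divorra Escoda, Granai and Vandergheynst [1] proposed to compensate for coherence by giving each atom a weight that reflects its *a priori* likelihood. They showed that reliable weights relax the sufficient conditions for recovery, and they left aside how such weights are to be found.

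A more basic question is whether they exist. If the weights may depend on the true support, they can simply encode it. We therefore ask: *does every dictionary admit one set of weights that works for most supports, and up to which sparsity?* We assume only that small sets of atoms are linearly independent, with no quantitative control. The answers are as follows.

- For $d$ atoms in general position in $\mathbb R^n$, there are weights for which the fraction of supports of size $m$ on which Basis Pursuit can fail is $O\big((d/n)^2m^2/n\big)$. The constant is absolute (Theorem 2 and Corollary 1).
- With the same weights and bounded $d/n$, random signals with about $n/\log^5 n$ terms are recovered, provided they avoid the edges of a graph of polylogarithmic degree (Theorem 3).
- For each fixed $d/n>3/2$, there are dictionaries on which no weights go beyond the order $\sqrt n$ without such a separation condition (Theorem 4).
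- There are dictionaries on which Weighted-MP/OMP can select a wrong atom on a fixed fraction of the two-atom supports, for all weights and all preconditioners (Theorem 5).

The first result also has a geometric meaning. Given any $O(n)$ lines through the origin in general position, some ellipsoid meets them in the vertices of a symmetric polytope in which most sets of $c\sqrt n$ vertices span a face.

## II. Recovery with Weights: Setting and Known Results

The following notation is used throughout.

- The atoms $g_i\in\mathbb R^n$, $i\in\Omega=\{1,\dots,d\}$, are the columns of $D$. Their lengths are immaterial, since weights absorb them.
- Any $\kappa$ atoms are linearly independent, where $2\le\kappa\le d$. The *redundancy* is $\rho=d/\kappa$. The dictionary is *full spark* if one can take $\kappa=n$.
- For $S\subset\Omega$, we write $V_S=\operatorname{span}\{g_i:i\in S\}$ and $\overline S=\Omega\setminus S$.
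- A *weighting matrix* $W$ is diagonal, with entries $w_i\in(0,1]$.
- A support is *drawn from the prior* $p\in[0,1]^d$ if it contains each index $i$ independently with probability $p_i$.
- An unmarked norm is the Euclidean norm or the associated operator norm.

### A. Weighted Basis Pursuit

Weighted Basis Pursuit (WBP) is the problem
$$\min_{\mathbf b}\|W^{-1}\mathbf b\|_1\quad\text{s.t.}\quad D\mathbf b=f. \tag{1}$$

***Definition 1:*** A set $\Gamma\subset\Omega$ is *$W$-recoverable* if every $\mathbf c$ supported in $\Gamma$ is the unique solution of (1) for $f=D\mathbf c$.

Subsets of a recoverable set are recoverable. By the null space property [5, Thm. 4.4], $\Gamma$ is $W$-recoverable if and only if
$$\sum_{i\in\Gamma}|z_i|/w_i<\sum_{i\notin\Gamma}|z_i|/w_i\qquad\text{for all }\mathbf z\in\ker D\setminus\{0\}. \tag{2}$$
In that case, for any signs $s_i$, the points $s_iw_ig_i$, $i\in\Gamma$, span a face of $\operatorname{conv}\{\pm w_jg_j\}$ [6].

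### B. Greedy Algorithms

Weighted-MP/OMP selects the atom that maximizes $w_i|\langle r,g_i\rangle|$, where $r$ is the current residual. The Weighted Recovery Factor of [1] is
$$WRF(\Gamma)=\max_{j\notin\Gamma}\|(D_\Gamma W_\Gamma)^+g_jw_j\|_1 .$$
If the atoms of $\Gamma$ are independent and $WRF(\Gamma)>1$, some signal in $V_\Gamma$ leads to a wrong first selection. This is Tropp's converse [2]: take $f=((D_\Gamma W_\Gamma)^+)^T\mathbf s$, where $\mathbf s$ contains the signs of a vector attaining the maximum.

### C. Relation with Earlier Work

Weighted $\ell_1$ minimization has been analyzed for Gaussian matrices [7] and under null space assumptions [8]. Juditsky and Nemirovski [9] optimize a verifiable recovery condition over the weights. Kelner, Koehler, Meka and Rohatgi [10] find a good rescaling for the Lasso when the design covariance is known to admit one. These results do not provide weights for an arbitrary dictionary.

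The closest work without coherence assumptions is that of Chandrasekaran, Meka and Stavropoulos [11]. They treat arbitrary matrices and random supports through a non-diagonal change of the coefficient basis. Their guarantee concerns prediction error, which does not identify the coefficients. Schnass [12] proves that incoherent subdictionaries sampled from a coherent dictionary are well conditioned. Exact recovery must in addition exclude atoms outside the support that are almost parallel to atoms inside it. To our knowledge, this has not been achieved with fixed weights under a spark assumption alone.

We use three existing ideas.

- Recovery is proved with a dual certificate, as by Fuchs [13].
- Our certificate is prescribed on the whole span of the atoms close to a support atom. This imitates the vanishing derivatives that Candès and Fernandez-Granda [14] impose in Fourier super-resolution.
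- A fixed family of vectors or subspaces satisfying a dimension condition can be spread evenly by a linear map. This goes back to Tyler [15], Barthe [16], Forster [17], and Bennett, Carbery, Christ and Tao [18].

The new difficulty is that the subspaces to be spread are spanned by nearby atoms, and the map itself changes which atoms are nearby.

## III. Weights that Depend Only on the Dictionary

Given a positive definite matrix $\Sigma$, put
$$h_i=\frac{\Sigma^{-1/2}g_i}{\|\Sigma^{-1/2}g_i\|},\qquad N_i=\{j:|\langle h_i,h_j\rangle|>\tfrac14\},\qquad U_i=\operatorname{span}\{h_j:j\in N_i\}.$$
Let $P_i$ be the orthogonal projector onto $U_i$. From now on, $k=320\rho$.

***Definition 2:*** The matrix $\Sigma$ is *balanced* if
$$\sum_i h_ih_i^T\preceq5\rho I\qquad\text{and}\qquad\sum_iP_i\preceq2k^2I. \tag{3}$$
The corresponding *balanced weights* are $w_i=\min_j\|\Sigma^{-1/2}g_j\|\,/\,\|\Sigma^{-1/2}g_i\|$.

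***Theorem 1:*** A balanced matrix exists.

The first inequality in (3) spreads the atoms. The second also spreads the directions in which nearby atoms differ, however small those differences are. The proof needs two lemmas.

***Lemma 1:*** Let $S_1,\dots,S_d$ be nonempty subsets of $\Omega$ of size at most $k$, with each index in at most $k$ of them. For every subspace $E$,
$$\sum_i\dim(E\cap V_{\{i\}})\le2\rho\dim E,\qquad\sum_i\dim(E\cap V_{S_i})\le(k^2+2k\rho)\dim E .$$

*Proof:* Consider a group of disjoint sets whose union has at most $\kappa$ elements. Their spans form a direct sum, so the group contributes at most $\dim E$. The singletons can be divided into $\lceil\rho\rceil\le2\rho$ such groups, which gives the first bound.

If $k>\kappa$, the second bound follows from $d<k\rho$. Otherwise, note that each $S_i$ meets at most $k(k-1)$ of the others. A greedy coloring therefore divides the sets into at most $k^2$ classes of disjoint sets. Cut each class into groups of $\lfloor\kappa/k\rfloor\ge\kappa/(2k)$ sets, with at most one smaller group per class. This gives at most $k^2+2k\rho$ groups. ■

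Let $\Pi_S(\Sigma)$ be the orthogonal projector onto $\Sigma^{-1/2}V_S$. With constant coefficients, the next lemma is a form of the results in [15]–[18]. We need coefficients that depend on $\Sigma$.

***Lemma 2:*** Let $\lambda_S$, $S\subset\Omega$, be bounded, continuous, nonnegative functions on the positive definite matrices. Suppose that for some $\vartheta<1$, all $\Sigma$ and all subspaces $E$,
$$\sum_S\lambda_S(\Sigma)\dim(E\cap V_S)\le\vartheta\dim E. \tag{4}$$
Then $\sum_S\lambda_S(\Sigma)\Pi_S(\Sigma)\preceq I$ for some $\Sigma$.

*Proof:* The matrix $Z_S(\Sigma)=\Sigma^{1/2}\Pi_S(\Sigma)\Sigma^{1/2}$ is continuous in $\Sigma$, has range $V_S$, and satisfies $0\preceq Z_S(\Sigma)\preceq\Sigma$. For $X\succeq0$, set
$$F(X)=\sum_S\lambda_S(I+X)\,Z_S(I+X).$$
For $r>0$, the map $X\mapsto rF(X)/\max(r,\operatorname{tr}F(X))$ sends the compact convex set $\{X\succeq0:\operatorname{tr}X\le r\}$ continuously into itself. Brouwer's theorem gives a point $X_r=\theta_rF(X_r)$ with $0<\theta_r\le1$, where either $\theta_r=1$ or $\operatorname{tr}X_r=r$.

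If $\theta_r=1$ for some $r$, then $\Sigma=I+X_r$ satisfies $\sum_S\lambda_S(\Sigma)Z_S(\Sigma)\preceq\Sigma$. This is the claim.

Otherwise $\operatorname{tr}X_r=r$ for all $r$. Choose a sequence $r\to\infty$ along which
$$X_r/r\to Y,\qquad Z_S(I+X_r)/r\to Y_S,\qquad\theta_r\lambda_S(I+X_r)\to\lambda_S^* .$$
Then $\operatorname{tr}Y=1$, $Y=\sum_S\lambda_S^*Y_S$ and $0\preceq Y_S\preceq Y$. The numbers $\lambda_S^*$ satisfy (4).

Let $E\ne\{0\}$ be the range of $Y$. The range of $Y_S$ lies in $E\cap V_S$, and the eigenvalues of $Y^+Y_S$ lie in $[0,1]$. Hence
$$\dim E=\operatorname{tr}(Y^+Y)=\sum_S\lambda_S^*\operatorname{tr}(Y^+Y_S)\le\sum_S\lambda_S^*\dim(E\cap V_S)\le\vartheta\dim E,$$
a contradiction. ■

*Proof of Theorem 1:* Fix a continuous $\psi:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac18]$ and $1$ on $[\frac14,1]$. Given $\Sigma$, form a random graph on $\Omega$ by joining $i\ne j$ independently with probability $\psi(|\langle h_i,h_j\rangle|)$. Let $S_i$ consist of $i$ and its neighbors. If any of these sets has more than $k$ elements, replace every $S_i$ by $\{i\}$. Define
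$$\lambda_S(\Sigma)=\frac{\mathbf 1_{|S|=1}}{5\rho}+\frac{\mathbb E\,\#\{i:S_i=S\}}{2k^2}.$$
These functions are bounded. They are continuous because they are polynomials in the edge probabilities. By Lemma 1, they satisfy (4) with $\vartheta=\frac25+\frac12+\frac1{320}<1$. Lemma 2 thus provides $\Sigma$ with
$$\frac1{5\rho}\sum_ih_ih_i^T+\frac1{2k^2}\,\mathbb E\sum_i\Pi_{S_i}(\Sigma)\preceq I .$$

This gives the first inequality in (3). In turn, for each $i$, at most $64\cdot5\rho=k$ indices $j$ satisfy $|\langle h_i,h_j\rangle|>\frac18$. At this $\Sigma$ the replacement therefore never occurs, and $N_i\subset S_i$ almost surely. Thus $P_i\preceq\Pi_{S_i}(\Sigma)$, which gives the second inequality. ■

## IV. Exact Recovery with Weighted Basis Pursuit

### A. Preliminary Propositions

Fix a balanced $\Sigma$ and its weights $W$. The matrix $H$ with columns $h_i$ is a multiple of $\Sigma^{-1/2}DW$. In the variable $\mathbf x=W^{-1}\mathbf b$, problem (1) is therefore ordinary Basis Pursuit for $H$. Define
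$$\mu_{ij}=|\langle h_i,h_j\rangle|,\qquad\beta_{ij}=\|P_ih_j\|,\qquad\alpha_{ij}=\|P_iP_j\| .$$
All these numbers lie in $[0,1]$. We have $\operatorname{tr}P_i\le|N_i|\le k$, $\beta_{ij}^2=\operatorname{tr}(P_ih_jh_j^T)$ and $\alpha_{ij}^2\le\operatorname{tr}(P_iP_j)$. By (3), the row and column sums of
$$(\mu_{ij}^2),\quad(\beta_{ij}^2),\quad(\alpha_{ij}^2)\qquad\text{are at most}\qquad5\rho,\quad2k^2,\quad2k^3, \tag{5}$$
respectively. The same numbers bound the operator norms of these three matrices.

For a support $\Gamma$, define $T:\bigoplus_{i\in\Gamma}U_i\to\mathbb R^n$ by $T\mathbf u=\sum_iu_i$. Write $T^*T=I+R$. The diagonal blocks of $R$ vanish, and its off-diagonal block $(i,l)$ has norm $\alpha_{il}$. Call an index *remote* if it lies outside $\bigcup_{i\in\Gamma}N_i$.

***Lemma 3:*** Suppose that $I+R$ is invertible. For $\mathbf s\in\{\pm1\}^\Gamma$, put
$$\mathbf a=(s_ih_i)_{i\in\Gamma},\qquad y=T(I+R)^{-1}\mathbf a .$$
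If $|\langle y,h_j\rangle|<1$ for every remote $j$, then WBP uniquely recovers every $\mathbf c$ supported in $\Gamma$ with $s_ic_i\ge0$ for all $i\in\Gamma$.

*Proof:* Since $T^*y=\mathbf a$, we have $P_iy=s_ih_i$ for $i\in\Gamma$. Hence $\langle y,h_j\rangle=s_i\langle h_i,h_j\rangle$ for $j\in N_i$. This equals $s_i$ when $j=i$. Otherwise it has modulus less than one, because no two atoms are parallel. So $|\langle y,h_j\rangle|<1$ for all $j\notin\Gamma$.

Let $\mathbf x=W^{-1}\mathbf c$ and $\mathbf z\in\ker H\setminus\{0\}$. Since $T$ is injective, $\mathbf z$ is not supported in $\Gamma$. Using $\langle y,H\mathbf z\rangle=0$,
$$\|\mathbf x+\mathbf z\|_1-\|\mathbf x\|_1\ge\sum_{i\in\Gamma}s_iz_i+\sum_{j\notin\Gamma}|z_j|=\sum_{j\notin\Gamma}\big(|z_j|-z_j\langle y,h_j\rangle\big)>0 .\qquad■$$

This is where coherence drops out. On $U_i$, the influence of the other support atoms is cancelled exactly, so an arbitrarily small angle between neighbors suffices.

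### B. Recovery on Random Supports

***Theorem 2:*** There is an absolute constant $C$ such that, for balanced weights $W$ and every prior $p$, a support $\Gamma$ drawn from $p$ satisfies
$$\mathbb P(\Gamma\text{ is not }W\text{-recoverable})\le C\rho^3\sum_ip_i^2 .$$

One matrix $W$ thus serves all priors. On a recoverable support, the signs and amplitudes are arbitrary.

*Proof:* Consider the conditions

- (A) $\sum_{i\in\Gamma\setminus\{l\}}\alpha_{il}\le\frac1{22}$ for every $l\in\Gamma$;
- (B) $\sum_{i\in\Gamma:\,\mu_{ij}\le1/4}\mu_{ij}\le\frac34$ for every $j\in\Omega$;
- (C) $\sum_{i\in\Gamma}\beta_{ij}\le5$ for every $j\in\Omega$.

Under (A), $R$ has norm at most $\frac1{22}$ with respect to the norm $\max_i\|u_i\|$. By the Neumann series, $I+R$ is invertible and $\mathbf u=(I+R)^{-1}\mathbf a$ satisfies $\|u_i-s_ih_i\|\le\frac1{21}$. For remote $j$ and any signs, (B) and (C) then give
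$$|\langle y,h_j\rangle|\le\sum_{i\in\Gamma}\mu_{ij}+\frac1{21}\sum_{i\in\Gamma}\beta_{ij}\le\frac34+\frac5{21}<1 .$$
By Lemma 3, the three conditions make $\Gamma$ recoverable.

Put $\varepsilon=k^3\|p\|^2$. We show that the conditions fail with probability at most $4000\varepsilon$, so we may assume $\varepsilon<1/4000$.

The sum in (A) is independent of the event $l\in\Gamma$. By (5) and Cauchy–Schwarz, its mean is at most $\sqrt{2\varepsilon}<\frac1{44}$. Its variance is at most $\sum_ip_i\alpha_{il}^2$. By Chebyshev's inequality and (5), condition (A) fails with probability at most
$$44^2\sum_{i,l}p_ip_l\alpha_{il}^2\le3872\,\varepsilon .$$

For the other conditions we use Bennett's inequality in the following form. If $x_i\in[0,1]$, $v=\sum_ip_ix_i^2$ and $t>0$, then
$$\mathbb P\Big(\sum_{i\in\Gamma}x_i\ge\sum_ip_ix_i+t\Big)\le(ev/t)^t. \tag{6}$$
Indeed, the logarithm of the moment generating function of the centered sum at $\lambda\ge0$ is at most $ve^\lambda$. Take $e^\lambda=t/v$ when $t>v$; otherwise the bound is trivial.

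For (B), fix $j$, take $x_i=4\mu_{ij}\mathbf 1_{\mu_{ij}\le1/4}$, and write $v_j$ for $v$. By (5), the mean is at most $\|p\|\sqrt{k/4}\le1$, and $\sum_jv_j^2\le(k/4)^2\|p\|^2$. Summing (6) over $j$ with $t=2$ bounds the failure probability by $\varepsilon$.

For (C), take $x_i=\beta_{ij}$. Both the mean and $v_j$ are at most $\sqrt2\,k\|p\|\le1$, and $\sum_jv_j^2\le4k^4\|p\|^2$. With $t=4$, the failure probability is at most
$$\sum_jv_j^4\le2k^2\|p\|^2\cdot4k^4\|p\|^2=8\varepsilon^2\le\varepsilon .$$
The theorem follows with $C=4000\cdot320^3$. ■

Three consequences are proved in the Appendix. The first concerns the absence of any *a priori* preference between atoms.

***Corollary 1:*** For balanced weights, the fraction of supports of size $m$ that are not $W$-recoverable is at most $2C\rho^2m^2/\kappa$. Moreover, every index belongs to at most $968k^3$ non-recoverable pairs.

If a few atoms are very likely, $\sum_ip_i^2$ is large. Adapting the weights to the prior removes this difficulty.

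***Corollary 2:*** Let $\kappa\ge3$. For every prior with expected support size $m=\sum_ip_i$, there is a weighting matrix for which the support is recoverable with probability at least $1-16C\rho^3m^2/\kappa$.

The passage to Weighted Basis Pursuit Denoising is standard.

***Corollary 3:*** There is a constant $K=K(D,W)$ with the following property. If $\mathbf c$ has a $W$-recoverable support, $\gamma>0$ and $\|f-D\mathbf c\|\le\gamma$, then every minimizer $\mathbf b_*$ of $\frac12\|f-D\mathbf b\|^2+\gamma\|W^{-1}\mathbf b\|_1$ satisfies $\|\mathbf b_*-\mathbf c\|\le K\gamma$.

### C. Recovery on Separated Supports

The quantity $m^2/\kappa$ suggests a birthday effect, in which recovery fails because two conflicting atoms happen to be drawn together. Excluding such pairs permits much larger supports.

***Theorem 3:*** Let $W$ be balanced, $L=12\log d$ and $\Delta=4800k^3L^5$. There is a graph on $\Omega$ of maximum degree at most $\Delta$ with the following property. Draw $\Gamma_0$ from a prior with all $p_i\le1/\Delta$. By any rule, choose $\Gamma\subset\Gamma_0$ containing no edge. Then draw independent uniform signs on $\Gamma$. With probability at least $1-1/d$, WBP uniquely recovers every vector with this support and these signs.

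For instance, take $p_i=\delta/\Delta$ with $0<\delta<1$, and discard each index that has a neighbor in $\Gamma_0$. A selected index is discarded with probability at most $\delta$. For fixed $\delta$, the expected size of $\Gamma$ is then of order $\kappa/(\rho^2\log^5d)$.

*Proof:* Put $\tau=1/(40L^{5/2})$ and $\nu=1/(10L)$. Join $i\ne l$ if $\alpha_{il}>\tau$, or if some $j$ has both $\mu_{ij}>\nu$ and $\mu_{lj}>\nu$. By (5), all degrees are at most
$$2k^3/\tau^2+(5\rho/\nu^2)^2\le3k^3/\tau^2=\Delta .$$
Write $\bar p=1/\Delta$, so that $\bar pk^3\le\tau^2$. Note that $L\ge8$.

We use the following consequence of the matrix Chernoff bound [19, Thm. 1.1]. Let $X_i\succeq0$ be independent matrices of order at most $d^2$ with $\|X_i\|\le b$. Then, except with probability $d^2e^{-L}=d^{-10}$,
$$\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+bL. \tag{7}$$

*1) The norm of $R$.* The block Gram matrix of all the spaces $U_i$ has order at most $d^2$ and norm $\|\sum_iP_i\|\le2k^2$. Delete its blocks of norm greater than $\tau$, which include the diagonal ones, and call the result $G$. In each block row, the norms of the deleted blocks sum to at most $2k^3/\tau$. Hence $\|G\|\le4k^3/\tau$. Since $\Gamma$ contains no edge, $R$ is a principal submatrix of the restriction of $G$ to $\Gamma_0$.

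Label the indices by distinct binary words of length $\lceil\log_2d\rceil\le L$. Let $G_t$ retain the block $(i,l)$ when the two words first differ at position $t$, with a zero for $i$ and a one for $l$. Then $G=\sum_t(G_t+G_t^*)$. Each $G_t$ is a direct sum of submatrices of $G$, so $\|G_t\|\le\|G\|$. Its row and column index sets are disjoint, so $\Gamma_0$ samples them independently.

Sample the block rows first, obtaining $G_t'$. Each has squared norm at most $2k^3$, so (7) gives
$$\|G_t'\|^2\le2\bar p\|G\|^2+2k^3L .$$
Applying (7) to the scalars $\alpha_{il}^2\le\tau^2$ shows that every block column of $G_t'$ has squared norm at most $4\bar pk^3+\tau^2L$. Now sample the columns, obtaining $G_t''$. Conditionally on the rows, (7) gives
$$\|G_t''\|^2\le2\bar p\|G_t'\|^2+L(4\bar pk^3+\tau^2L)\le\tau^2(64+8L+L^2)\le4\tau^2L^2 .$$
Because the row and column sets are disjoint, adding the adjoint does not change the norm. Summing over $t$,
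$$\|R\|\le2\tau L^2=\frac1{20\sqrt L}.$$

*2) Remote indices.* For each $j$, another application of (7) gives
$$\sum_{i\in\Gamma_0:\,\mu_{ij}\le\nu}\mu_{ij}^2\le10\bar p\rho+\nu^2L\le\frac1{50L}.$$
Let $j$ be remote. Then
$$\langle y,h_j\rangle=\langle\mathbf a,(I+R)^{-1}T^*h_j\rangle=\sum_{i\in\Gamma}s_i\big(\langle h_i,h_j\rangle+\eta_i\big),$$
where $\boldsymbol\eta$ does not depend on the signs and
$$\|\boldsymbol\eta\|\le\frac{\|R\|\sqrt{1+\|R\|}}{1-\|R\|}\le\frac1{10\sqrt L}.$$
At most one $i\in\Gamma$ has $\mu_{ij}>\nu$, and its term $s_i\langle h_i,h_j\rangle$ has modulus at most $\frac14$. What remains is a sum of random signs whose coefficient vector has norm at most $1/(4\sqrt L)$. By Hoeffding's inequality, its modulus exceeds $\frac12$ with probability at most $2e^{-2L}$.

We have used (7) at most $3d^2$ times and Hoeffding's inequality at most $d$ times. Thus Lemma 3 applies with probability at least $1-1/d$. ■

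## V. Limits of Weighted Algorithms

Both constructions in this section use the curve $g(x)=(1,x,\dots,x^{n-1})^T$. Distinct points of this curve form a full spark dictionary.

### A. Optimality of the Square Root

***Theorem 4:*** Let $d>n\ge2$ and $g_j=g(q^j)$, with $q$ sufficiently large in terms of $n$ and $d$. Draw $\Gamma$ from the prior $p_i=m/d$, where $m\le n$. For every $W$,
$$\mathbb P(\Gamma\text{ is }W\text{-recoverable})\le\exp\Big(-\frac{(2d-3n-2)\,m^2}{6d^2}\Big). \tag{8}$$
If $n\ge4$ and $d\ge2n$, this probability is also at most $\exp(-m^2/(120n))$.

Together with Theorem 2, this determines the threshold at every fixed redundancy above $3/2$. If $m=o(\sqrt n)$, every full spark dictionary has weights for which the support is recoverable with probability tending to one. If $m/\sqrt n\to\infty$, there are dictionaries for which this probability tends to zero, uniformly over the weights.

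The proof locates conflicts between consecutive atoms that no weights can remove.

***Lemma 4:*** For $q$ sufficiently large and every $W$, there is $J\subset\Omega$ with $|J|=n$ such that:

1. every interval of at most three indices, at least two of them outside $J$, contains a non-recoverable pair;
2. in an interval disjoint from $J$, every pair is non-recoverable.

*Proof:* Suppose this fails for some weights along a sequence $q\to\infty$. Choose $B\subset\Omega$ of size $n$ maximizing $|\det(DW)_B|$, and put $M=(DW)_B^{-1}DW$, with rows indexed by $B$. The columns in $B$ form the identity. By Cramer's rule, all entries have modulus at most one. Along a subsequence, $B$ is constant and $M\to M^\infty$.

Write $x_j=q^j$. Lagrange interpolation at the nodes $x_l$, $l\in B$, shows that
$$M_{lj}=\frac{\xi_l\zeta_j}{x_j-x_l}\qquad(l\in B,\ j\notin B)$$
for some numbers $\xi_l,\zeta_j$. Fix $t$. Among these entries, consider the two blocks $l\le t<j$ and $j\le t<l$.

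The first block differs entrywise by at most $1/q$ from the matrix $(\xi_l\zeta_j/x_j)$. Its limit therefore has rank at most one. The same holds for the second block, using $(-\xi_l\zeta_j/x_l)$. Furthermore, for $l,j'\le t<l',j$ and $q\ge2$,
$$|M_{lj}M_{l'j'}|=|M_{lj'}M_{l'j}|\,\frac{|x_{j'}-x_l|\,|x_j-x_{l'}|}{|x_j-x_l|\,|x_{j'}-x_{l'}|}\le\frac4q .$$
So at least one of the two limiting blocks vanishes, and their ranks add up to at most one.

Let $\operatorname{rk}S$ be the rank of the columns of $M^\infty$ indexed by $S$. Counting the identity columns as well, we obtain
$$\operatorname{rk}[1,t]+\operatorname{rk}(t,d]\le n+1 .$$
Let $J$ consist of the $n$ indices $t$ at which $\operatorname{rk}[1,t]$ increases. By submodularity of rank, every interval $S=(t,t']$ satisfies
$$\operatorname{rk}S\le\operatorname{rk}[1,t']+\operatorname{rk}(t,d]-n\le|S\cap J|+1 .$$

An interval as in statement 1 therefore supports a nonzero vector $\mathbf z\in\ker M^\infty$. The two largest entries of $\mathbf z$ carry more than half of its $\ell_1$ norm. In statement 2, the interval has rank at most one, so each pair in it supports a nonzero kernel vector.

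In either case, keep the entries of $\mathbf z$ outside $B$ and solve for those in $B$. This gives vectors $\mathbf z^{(q)}\in\ker M=\ker DW$ converging to $\mathbf z$. For large $q$, the vector $W\mathbf z^{(q)}$ violates (2) for the pair in question. There are finitely many pairs, so $J$ has both properties for large $q$, a contradiction. ■

*Proof of Theorem 4:* Cut $\Omega$ into $\lceil d/3\rceil$ intervals of at most three indices. If $h$ of them contain at least two indices outside $J$, then $d-n\le\lceil d/3\rceil+2h$. Hence $h\ge(2d-3n-2)/6$. Lemma 4 gives $h$ disjoint non-recoverable pairs. The support contains none of these pairs with probability $(1-m^2/d^2)^h$, which proves (8).

If $n\ge4$ and $2n\le d\le5n$, then $2d-3n-2\ge d/4$, and (8) gives the second bound.

Now let $d>5n$. The complement of $J$ consists of at most $n+1$ intervals, and a recoverable support meets each at most once. For an interval of length $\ell$, this has probability at most $e^{-\phi(x)}$, where
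$$x=(\ell-1)m/d,\qquad\phi(x)=x-\log(1+x).$$
These values of $x$ add up to at least $(d-2n-1)m/d\ge2m/5$. The function $\phi$ is convex and increasing, with $\phi(0)=0$ and $\phi(x)\ge x^2/4$ on $[0,1]$. By independence, the probability of recoverability is at most
$$\exp\Big(-(n+1)\,\phi\Big(\frac m{5n}\Big)\Big)\le\exp\Big(-\frac{m^2}{100n}\Big).\qquad■$$

### B. Weighted-MP/OMP

Balanced weights come from a change of inner product. One might hope that greedy algorithms also succeed after some such change. They need not.

***Theorem 5:*** Let $n\ge2$ and $N=15n$. Let $D$ have the $2N$ atoms $g(i)$ and $g(i+\epsilon)$, $1\le i\le N$, with $\epsilon>0$ sufficiently small. For every invertible $A$ and every $W$, at least one seventh of the two-element supports have $WRF(\Gamma)>1$ in the dictionary $AD$.

On the same dictionary, WBP with balanced weights fails on only a fraction $O(1/n)$ of the pairs.

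*Proof:* Suppose this fails for some $A$ and $W$ along a sequence $\epsilon\to0$. Let $\sigma_1,\sigma_2$ be the two largest singular values of $A$, with orthonormal right singular vectors $\varphi_1,\varphi_2$. On $\bigwedge^2\mathbb R^n$, define the bilinear form
$$\omega_\epsilon(a\wedge b,a'\wedge b')=\frac{\langle Aa\wedge Ab,\,Aa'\wedge Ab'\rangle}{(\sigma_1\sigma_2)^2}.$$
It is positive definite with largest eigenvalue one, attained at $\varphi_1\wedge\varphi_2$.

Let $v_i$ and $v_i'$ be the reciprocal weights of $g(i)$ and $g(i+\epsilon)$. Pass to a subsequence on which the order of $v_1,\dots,v_N$ is constant, $\omega_\epsilon\to\omega$, and $\varphi_1,\varphi_2$ converge. Keeping the same names for the limiting vectors, we have $\omega(Z,Z)\ge\langle\varphi_1\wedge\varphi_2,Z\rangle^2$ for all $Z$.

The polynomials $\langle\varphi_1,g(x)\rangle$ and $\langle\varphi_2,g(x)\rangle$ are linearly independent. Their Wronskian is therefore nonzero and has fewer than $2n$ roots. If $i$ is not a root, the polynomial
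$$Q_i(x)=\omega\big(g(i)\wedge g'(i),\,g(i)\wedge g(x)\big)$$
satisfies $Q_i'(i)>0$, so it has fewer than $n$ roots.

Orient each pair $\{i,l\}\subset\{1,\dots,N\}$ so that $v_i\le v_l$. All but at most $3nN$ pairs satisfy $Q_i(l)\ne0$. Fix such a pair. By Cauchy–Schwarz, $\omega(g(i)\wedge g(l),g(i)\wedge g(l))>0$.

Put $b=(g(i+\epsilon)-g(i))/\epsilon$, and let $a$ be either $g(i)$ or $g(i+\epsilon)$. By Cramer's rule, the orthogonal projection of $Ab$ onto the span of $Aa$ and $Ag(l)$ has coefficients
$$\frac{\omega_\epsilon(b\wedge g(l),\,a\wedge g(l))}{\omega_\epsilon(a\wedge g(l),\,a\wedge g(l))},\qquad\frac{\omega_\epsilon(a\wedge b,\,a\wedge g(l))}{\omega_\epsilon(a\wedge g(l),\,a\wedge g(l))}.$$
For both choices of $a$, these converge to the same pair $(x_0,y_0)$, with $y_0\ne0$.

Suppose the support $\{g(i),g(l)\}$ has $WRF\le1$. Testing the atom $g(i+\epsilon)=g(i)+\epsilon b$ and using $v_l\ge v_i$ gives
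$$v_i'\ge v_i\big(1+\epsilon x_0+\epsilon|y_0|+o(\epsilon)\big).$$
Suppose $\{g(i+\epsilon),g(l)\}$ also has $WRF\le1$. Testing the atom $g(i)$ gives
$$v_i\ge v_i'\big(1-\epsilon x_0+o(\epsilon)\big).$$
These inequalities are incompatible for small $\epsilon$, so one of the two supports has $WRF>1$.

Distinct pairs $\{i,l\}$ give distinct supports. For small $\epsilon$, the fraction of supports with $WRF>1$ is thus at least
$$\frac{N(N-1)/2-3nN}{N(2N-1)}=\frac{9n-1}{60n-2}\ge\frac17,$$
a contradiction. ■

## VI. Example: A Tight Frame that Needs Weights

The classical normalization of [15]–[17] turns a full spark dictionary into a unit norm tight frame. This example shows that it cannot replace Theorem 1.

Let $n\ge3$ and let $u$ be a unit vector. Let $a_1,\dots,a_n$ be unit vectors forming a regular simplex in $u^\perp$, so that $\sum_ia_i=0$ and $\sum_ia_ia_i^T=\frac n{n-1}(I-uu^T)$. Put
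$$\lambda=\sqrt{1-2/n},\qquad b_i=\lambda a_i+\sqrt{2/n}\,u .$$
The $2n$ unit vectors $a_i,b_i$ have frame operator $2I$. They also satisfy
$$b_i-b_l=\lambda(a_i-a_l). \tag{9}$$
Since $\lambda<1$, every pair $\{b_i,b_l\}$ strictly violates (2) for $W=I$. These violations persist under small perturbations, because the kernel of a matrix of full row rank varies continuously.

Full spark frames are dense among unit norm tight frames [20, Thm. 1.6]. Hence there is a full spark unit norm tight frame of redundancy two on which Basis Pursuit fails for at least $\binom n2$ pairs, about a quarter of the total. With balanced weights, only $O(n)$ pairs fail.

Relation (9) also reads $b_i+\lambda a_l=b_l+\lambda a_i$. Near this frame, two distant 2-sparse vectors have arbitrarily close images. No decoder can then have a noise constant that is uniform over full spark dictionaries and valid on almost all pairs. The dependence on $D$ in Corollary 3 is therefore unavoidable.

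## VII. Conclusions

For full spark dictionaries of bounded redundancy, coherence does not prevent Weighted Basis Pursuit from recovering most sparse signals. Suitable weights always exist and need no information about the signal. At fixed redundancy above $3/2$, the sparsity that fixed weights can guarantee is exactly of order $\sqrt n$. It becomes nearly linear for separated random supports with random signs. Weighted greedy selection has no corresponding guarantee.

The results have three limitations. The weights come from a fixed point theorem, and we give no efficient way to compute them. The constants have not been optimized and are too large for practical dimensions. Finally, the dependence on the redundancy is not settled: we have no matching converse for $\rho\le3/2$, and Corollary 1 gives growing sparsity only when $d=o(\kappa^{3/2})$. Whether good weights exist for every full spark dictionary of polynomial size remains open.

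## Appendix

*Proof of Corollary 1:* Let $\pi_m$ be the fraction of non-recoverable supports of size $m$. It is nondecreasing in $m$, since subsets of recoverable sets are recoverable. Under the prior $p_i=m/d$, the size of $\Gamma$ is binomial with integer mean $m$, so its median is $m$ [21]. Theorem 2 gives $\pi_m/2\le C\rho^3m^2/d=C\rho^2m^2/\kappa$.

For a pair $\{i,l\}$, conditions (B) and (C) always hold. Such a pair is therefore recoverable whenever $\alpha_{il}\le\frac1{22}$. By (5), for each $i$ this excludes at most $22^2\cdot2k^3$ indices $l$. ■

*Proof of Corollary 2:* We make the likeliest atoms almost free, in the manner of Vaswani and Lu [22]. Let $S$ contain the $\lfloor\kappa/2\rfloor$ indices with the largest $p_i$. Then $p_i\le2m/\kappa$ outside $S$, so $\sum_{i\notin S}p_i^2\le2m^2/\kappa$.

Project the remaining atoms onto $V_S^\perp$, obtaining a dictionary $D'$. Any $\kappa-|S|\ge2$ of its atoms are independent, and its redundancy is at most $2\rho$. By Theorem 2, it has weights $W'$ for which $\Gamma\setminus S$ is recoverable with the stated probability.

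Put $w_i=1$ on $S$ and $w_i=\delta w_i'$ elsewhere. If $\mathbf z\in\ker D$, then $\mathbf z_{\overline S}\in\ker D'$ and $\|\mathbf z_S\|_1\le K_0\|\mathbf z_{\overline S}\|_1$ for a constant $K_0$. By compactness, inequality (2) for $D'$ holds with a margin of at least $\eta\|\mathbf z_{\overline S}\|_1$, with one $\eta>0$ for all $W'$-recoverable sets. If $\delta<\min(1,\eta/K_0)$, the union of any such set with $S$ satisfies (2) for $D$ and $W$. ■

*Proof of Corollary 3:* Let $\Gamma$ be the support of $\mathbf c$, and let $\Phi(\mathbf z)$ be the right side of (2) minus the left side. It is positive on $\ker D\setminus\{0\}$. By compactness of the unit sphere, there are $K_1,K_2>0$ with
$$\Phi(\mathbf z)+K_1\|D\mathbf z\|\ge K_2\|\mathbf z\|\qquad\text{for all }\mathbf z .$$
They can be chosen uniformly over the finitely many recoverable supports.

Put $\mathbf z=\mathbf b_*-\mathbf c$. Comparing the objective at $\mathbf b_*$ and at $\mathbf c$ gives $\gamma\Phi(\mathbf z)\le\gamma\|D\mathbf z\|-\frac12\|D\mathbf z\|^2$. Hence
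$$\gamma K_2\|\mathbf z\|\le\gamma(1+K_1)\|D\mathbf z\|-\tfrac12\|D\mathbf z\|^2\le\tfrac12\gamma^2(1+K_1)^2 .\qquad■$$
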